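# Perpetuities that tame operations cannot sample in bounded time

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Some distributions can be sampled with a formula: $-\log U$ is exponential when $U$ is uniform, and the Box–Muller transform turns two uniforms into a normal variable. For other distributions, every known exact method contains a loop of random length. Both situations occur among perpetuities, the solutions of $X \stackrel{\mathcal L}{=} AX+B$ with $X$ independent of $(A,B)$. When $A$ is uniform and $B$ is an independent exponential, the solution is $-\log(U_1U_2)$. No such formula is known for the Dickman distribution, defined by

$$X \stackrel{\mathcal L}{=} U(1+X). \tag{1}$$

Fawzi [16] samples (1) by coupling from the past, going back on average $1+\int_0^1\frac{e^t-1}{t}\,dt<2.32$ steps (see also [11]). He extends the method to Vervaat perpetuities $X\stackrel{\mathcal L}{=}U^\alpha(1+X)$, to a class of bounded $A$ and $B$, and to $X\stackrel{\mathcal L}{=}qX+B$ with $B$ exponential. Other exact samplers for perpetuities appear in [2, 4, 5, 9, 17]. All these algorithms have an unbounded running time. We ask whether this can be avoided.

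We charge unit cost for arithmetic, comparisons, real constants, $\exp$, $\log$, the gamma function on $(0,\infty)$ and analytic functions on compact boxes. We also allow anything definable from these, such as inverse functions. We call such operations **tame**. The floor and the sine are tame on bounded intervals only, so on unbounded arguments they cost a loop. Writing $T$ for the number of operations and $X$ for the output, we prove the following.

- For every exact tame sampler of the Dickman distribution or of a Vervaat perpetuity, and every $n$, there is an $N$ such that
$$\mathbb P\{T\le n\mid X>u\}\le \exp\Big(-\frac{u}{(\log u)^N}\Big)\quad\text{for all large }u. \tag{2}$$
In particular $T$ is unbounded. For the Dickman distribution, no single $N$ works for all samplers.
- The same bound holds for independent $A,B\in[0,1]$ with suitable power tails at $1$. For example, $A$ may be any beta variable and $B$ constant or uniform.
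- The solution of $X\stackrel{\mathcal L}{=}qX+B$, with $0<q<1$, has no bounded-time tame sampler when $B$ is exponential or uniform. When $B$ is a fair bit, it has one if and only if $q=2^{-1/m}$ for an integer $m\ge1$.

Devroye [8] began the study of loop-free generators, which he calls one-liners. Greaves [19] recently found such generators for the gamma, Poisson and binomial families; see also [10]. Our lower bounds apply to one-liners that use rounding and periodic functions on bounded arguments only. We know of no earlier result that excludes all such formulas for the Dickman distribution.

The tools come from o-minimal geometry. Van den Dries, Macintyre and Marker [14] used divergent series to prove that certain special functions are not definable from $\exp$ and restricted analytic functions, and Lemma 2 adapts their idea. Lemma 1 adapts Rosenlicht's asymptotic integration in Hardy fields of finite rank [21]. We prove both for completeness. Our contribution is the lower bounds on sampling.

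We first treat the Dickman distribution, then more general bounded coefficients, and finally a constant $A$.

## 2 Preliminaries

### 2.1 Notations

We write $\varphi(s)=\log\mathbb E\{e^{sX}\}$ and $(a)_k=a(a+1)\cdots(a+k-1)$.

In an ordered field containing $\mathbb R$, we write:

- $y\preceq z$ if $|y|\le n|z|$ for some integer $n$;
- $y\prec z$ if $n|y|<|z|$ for all integers $n$;
- $y\asymp z$ if $y\preceq z\preceq y$, and $y\sim z$ if $y-z\prec z$.

A nonzero element $y$ is **new** over a subfield $K\supseteq\mathbb R$ if there is no $c\in K$ with $y\asymp c$. A nonzero element that is not new satisfies $y\sim c$ for some $c\in K$. When $K$ is real closed, the $\asymp$-classes of its nonzero elements form, under multiplication, a $\mathbb Q$-vector space $V(K)$.

### 2.2 Tame functions

Let $\mathbb R_{\mathcal G}$ be the real field with multisummable series, introduced by van den Dries and Speissegger [15]. It expands $\mathbb R_{\rm an}$, the real field with restricted analytic functions.

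**Definition 1.** A function is *basic* if it is definable in $\mathbb R_{\mathcal G}$. A function or set is *tame* if it is definable in $(\mathbb R_{\mathcal G},\exp)$. Real parameters are allowed in both cases.

All the operations listed in the introduction are tame [15]. We use three published facts.

**Property 1** ([15, Theorems A and B]). *The structure $\mathbb R_{\mathcal G}$ is polynomially bounded, with field of exponents $\mathbb Q$. The structure $(\mathbb R_{\mathcal G},\exp)$ is o-minimal. Every tame function is given piecewise by finitely many terms built from basic functions, $\exp$ and $\log$.*

We freely use the standard consequences of o-minimality [13], including cell decomposition and definable choice. In particular, a tame function of one variable is eventually smooth and monotone, so it has a limit in $[-\infty,\infty]$.

Inside an elementary extension of $(\mathbb R_{\mathcal G},\exp)$, let $K$ be a subfield closed under basic functions. We write $K\langle t\rangle$ for the closure of $K\cup\{t\}$ under basic functions.

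**Property 2** (Wilkie inequality [12] and valuation property [15, Section 9]). *The space $V(K\langle t\rangle)/V(K)$ has dimension at most $1$. If $t$ is new over $K$, then for every $y\in K\langle t\rangle\setminus K$ there is $c\in K$ such that $y-c$ is new over $K$.*

**Property 3** ([15]). *Let $y$ be a basic function on $(0,\varepsilon)$. There are integers $d\ge1$ and $m$ such that, for small $t>0$, the function $t^my(t^d)$ is the multisum of a power series in the positive real direction.*

Such a multisum is a finite sum of holomorphic functions. Each has a Gevrey expansion of some level $k$ on a sector of opening greater than $\pi/k$ bisected by the positive axis. It is therefore also the multisum in all nearby directions.

A reader who does not need the gamma function can replace $\mathbb R_{\mathcal G}$ by $\mathbb R_{\rm an}$ throughout. The series in Property 3 is then convergent.

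### 2.3 Sampling

As in [16], we compute with exact real numbers and have a source of independent uniforms.

**Definition 2.** A *tame sampler* is a finite or infinite tree. Each internal node draws a uniform, or stores a tame function of the numbers stored so far, or branches on the sign of a stored number. Each leaf outputs a stored number. The running time $T$ is the depth of the leaf reached. The sampler is *exact* if $T<\infty$ almost surely and the output has the required law. It runs in *bounded time* if $T$ is almost surely bounded by a constant.

Unrolling the loops of a program with tame operations gives such a tree. The definition is more generous than a program, since each node may use a different function.

There are finitely many nodes of depth at most $n$, and at most $n$ uniforms are drawn on the way to any of them. Hence $\{T\le n\}$ is a tame subset $S_n$ of $[0,1]^n$, the output is a tame function $h_n$ on it, and

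$$\mathbb E\{e^{sX};\,T\le n\}=\int_{S_n}e^{sh_n(x)}\,dx. \tag{3}$$

### 2.4 Problems to face

It is not enough to show that a distribution function cannot be computed by the allowed operations. The normal distribution function is not definable in $(\mathbb R_{\rm an},\exp)$ [14], but the Box–Muller transform is. Extra uniforms give access to integrals, and integrals can leave the class.

Integrals of subanalytic functions are well understood [3], but those results do not cover unrestricted $\exp$. So we only describe the integral (3) asymptotically. We then need features of perpetuities that this description can detect. There are two: a divergent series in Sections 3 and 4, and a periodic term in Section 5.

## 3 The Dickman distribution

### 3.1 Introduction

The Dickman distribution has

$$\varphi(s)=\int_0^s\frac{e^t-1}{t}\,dt.$$

Thus the expected number of steps in Fawzi's algorithm is $1+\varphi(1)$. The same function, at large $s$, gives the lower bound. We show that the logarithm of (3) is close to a tame function, and that no tame function follows the expansion of $\varphi$ to all orders.

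### 3.2 Integration

**Lemma 1.** *Let $f\ge0$ be tame on $\mathbb R\times[0,1]^n$. Suppose that $I(s)=\int f(s,x)\,dx$ is positive and finite for large $s$. Then there is a tame $g$ with $\log I(s)=g(s)+o(1)$ as $s\to\infty$.*

*Proof.* **Step 1: a local antiderivative.** Work in an elementary extension of $(\mathbb R_{\mathcal G},\exp)$. Let $M$ be an elementary substructure, let $x\notin M$, and let $H$ be the field of values $h(x)$ of functions $h$ definable over $M$.

Every $M$-definable set containing $x$ contains an open interval around $x$ with endpoints in $M\cup\{\pm\infty\}$. So $\partial(h(x))=h'(x)$ defines a derivation on $H$, whose kernel is $M$. Write $y^\dagger=\partial y/y$. In this step, "new" means new over $M$.

We show that every nonzero $f\in H$ has an $F\in H$ with $\partial F\sim f$. First we claim that

$$\partial z\prec y^\dagger\qquad\text{whenever $y,z\in H$, $y$ is new and }z\preceq1. \tag{4}$$

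Put $t=\log|y|$. Since $t\notin M$, we can write $z=\chi(t)$ with $\chi$ definable over $M$, and then $\partial z=\chi'(t)y^\dagger$. Suppose that $|\chi(t)|\le R$ and $|\chi'(t)|\ge1/R$ for some integer $R$. These inequalities then hold on an interval around $t$ with endpoints in $M\cup\{\pm\infty\}$. Since $y$ is new, no element of $M$ is at finite distance from $t$, so this interval contains $[t,t+3R^2]$. The mean value theorem gives $|\chi(t+3R^2)-\chi(t)|\ge3R$, which contradicts $|\chi|\le R$. This proves (4).

By Property 1, $f$ is the value of a term in $x$ with parameters from $M$. Let $t_1,\dots,t_m$ be $x$ and the values of the subterms, and let $K=M\langle t_1,\dots,t_m\rangle$.

The field $K$ is closed under $\partial$. To see this, consider a basic function of some elements of $K$ whose derivatives lie in $K$. We can rewrite it as a basic function of a subtuple that is independent over $M$ for the basic closure. It is $C^1$ at that subtuple, so the chain rule puts its derivative in $K$. We also have $\partial e^y=e^y\partial y$ and $\partial\log y=y^\dagger$. Induction on subterms gives $\partial t_i\in K$ for all $i$, and hence $\partial K\subseteq K$.

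As $y$ ranges over the new elements of $K$, the elements $y^\dagger$ fall into at most $m$ classes for $\asymp$. Otherwise, take new $y_1,\dots,y_{m+1}$ with $y_1^\dagger\prec\dots\prec y_{m+1}^\dagger$. By Property 2, there are integers $k_i$, not all zero, and $c\in M$ such that $z=c^{-1}\prod y_i^{k_i}\asymp1$. Then $z^\dagger=\sum k_iy_i^\dagger\succeq y_1^\dagger$, which contradicts (4).

If $f\sim c\in M$, take $F=cx$. Otherwise $K$ has new elements. Choose a new $y\in K$ with $y^\dagger$ minimal for $\preceq$, and put $w=f/y^\dagger\in K$. If $w\sim c\in M$, take $F=c\log|y|$. If $w$ is new, then $z=y^\dagger/w^\dagger\preceq1$ by minimality. In that case $F=wz$ works, because (4) gives

$$\partial F=wy^\dagger+w\,\partial z=f\,(1+\partial z/y^\dagger)\sim f.$$

**Step 2: one variable with parameters.** Let $f(p,x)\ge0$ be tame, with $p\in\mathbb R^k$ and $x\in\mathbb R$, and fix $\varepsilon>0$. Say that a tame function $F$ is *good* at $(p,x)$ if $\partial_xF$ exists there and

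$$e^{-\varepsilon}f\le\partial_xF\le e^{\varepsilon}f.$$

We claim that there are finitely many tame functions $F_i$ and $\theta_j$ with the following property: at every $(p,x)$, either $x=\theta_j(p)$ for some $j$, or some $F_i$ is good.

If not, compactness gives a point $(p,x)$ in an elementary extension at which no tame $F$ is good, and with $x$ outside $M=\{\theta(p):\theta\text{ tame}\}$. By definable choice, $M$ is an elementary substructure. Step 1 then produces a good $F$, or $F=0$ is good if $f(p,x)=0$. This is a contradiction.

By cell decomposition, the line splits, definably in $p$, into a bounded number of points and intervals, with one $F_i$ good throughout each interval. Let $G(p)\in[0,\infty]$ be the sum of the increments of these functions over their intervals. Then $G$ is tame and is within a factor $e^{\varepsilon}$ of $\int f(p,x)\,dx$.

This also holds when $f$ may take the value $+\infty$. Indeed, for each $p$, the set where it does so is finite or contains an interval.

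**Step 3: several variables.** Apply Step 2 once for each variable and use Tonelli's theorem. For every $\varepsilon>0$ we get a tame $g_\varepsilon$ with $|\log I-g_\varepsilon|\le\varepsilon$ for large $s$. The function $g_\varepsilon-g_1$ is tame and eventually bounded, so it converges. Hence the upper and lower limits of $\log I-g_1$ differ by at most $2\varepsilon$, for every $\varepsilon$. So $\log I-g_1$ converges, and we add its limit to $g_1$. □

### 3.3 A divergent series

**Lemma 2.** *Let $a,r>0$ and $y_k(s)=\sum_{j<k}(a)_j(r/s)^j$. No tame function $y$ satisfies $y(s)=y_k(s)+O(s^{-k})$ as $s\to\infty$ for every $k$.*

*Proof.* Let $\mathcal H$ be the field of germs at $+\infty$ of tame functions. It is an elementary extension of $(\mathbb R_{\mathcal G},\exp)$. Call a subfield *deficient* if it contains the germ $s$, is closed under basic functions, and has no element with the expansion in the statement. We must show that $\mathcal H$ is deficient.

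We begin with the field $K_0$ of basic germs. Suppose that $y\in K_0$ has the expansion, and regard it as a function of $x=r/s$. For small $\theta\ne0$, the series $\sum(a)_jx^j$ is Borel summable in direction $\theta$, with sum

$$S_\theta(x)=\frac1x\int_0^{\infty e^{i\theta}}e^{-\tau/x}(1-\tau)^{-a}\,d\tau.$$

The multisum in a given direction does not depend on the levels used to compute it. It is also compatible with the substitution $x=t^d$ and with multiplication by $t^m$ (see [1]). Property 3 therefore gives $S_\theta(x)=y(x)=S_{-\theta}(x)$ for small $x>0$. But Hankel's formula gives

$$|S_\theta(x)-S_{-\theta}(x)|=\frac{2\pi}{\Gamma(a)}\,x^{-a}e^{-1/x}\ne0.$$

So $K_0$ is deficient. (For $\mathbb R_{\rm an}$, it is enough to note that the series diverges.)

Next, if $K$ is deficient and $t$ is new over $K$, then $K\langle t\rangle$ is deficient. Suppose that $y\in K\langle t\rangle$ has the expansion. By Property 2, $y-c$ is new over $K$ for some $c\in K$. Since $c$ does not have the expansion, $y-c\succ s^{-k}$ for some $k$. Then $y-c\sim y_k-c\in K$, so $y-c$ is not new. This is a contradiction.

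Now adjoin $\log s,\log\log s,\dots$ to $K_0$ one at a time. By Property 2, the value space at each stage is spanned by $s$ and the logarithms adjoined so far, so the next logarithm is new. The union $K_1$ is therefore deficient. Each of its positive elements is a product of rational powers of $s,\log s,\dots$ and of an element $z\asymp1$. Since $\log$ is basic on compact subintervals of $(0,\infty)$, the field $K_1$ is closed under $\log$.

By Zorn's lemma, there is a maximal deficient field $K\supseteq K_1$ closed under $\log$. Suppose that $b\in K$ and $e^b\notin K$. Then $e^b$ is new over $K$. Otherwise $b-\log c$ would be bounded for some $c\in K$, and $e^b=c\,e^{b-\log c}$ would lie in $K$, because $\exp$ is basic on bounded intervals.

Hence $K\langle e^b\rangle$ is deficient. Its positive elements have the form $c\,e^{\rho b}z$ with $c\in K$, $\rho\in\mathbb Q$ and $z\asymp1$, so it is closed under $\log$. This contradicts maximality. Thus $K$ is closed under $\exp$ as well, and Property 1 gives $K=\mathcal H$. □

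### 3.4 Analysis of running time

We state the main estimate in a form that we can reuse.

**Lemma 3.** *Let $X\ge0$ have all exponential moments. Suppose that, for positive constants $C,r,a,\delta$,*

$$\varphi'(s)=Ce^{s/r}s^{-a}\big(1+O(e^{-\delta s})\big)\qquad(s\to\infty). \tag{5}$$

*Then for every exact tame sampler of $X$ and every $n$, there is an $N$ for which (2) holds.*

*Proof.* We may assume that $\mathbb P\{T\le n\}>0$. Put $\varphi_n(s)=\log\mathbb E\{e^{sX};T\le n\}$ and $w(s)=Cre^{s/r}s^{-a}$. Repeated integration by parts in (5) gives

$$\varphi(s)/w(s)=y_k(s)+O(s^{-k})\qquad\text{for every }k.$$

By (3) and Lemma 1, $\varphi_n=g+o(1)$ with $g$ tame. Lemma 2, applied to $g/w$, gives a $k$ for which the tame function $s^k(g/w-y_k)$ is unbounded at infinity. This function is bounded above, because $\varphi_n\le\varphi$. It therefore tends to $-\infty$, and so

$$\varphi_n(s)\le\varphi(s)-w(s)s^{-k}\qquad\text{for large }s. \tag{6}$$

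We now pass from transforms to tails. Let $\eta=\min(\delta,1/(3r))$ and $h=e^{-\eta s}$, and set

$$u=\varphi'(s-h)-2/h,\qquad v=\varphi'(s+h)+2/h.$$

By (5), $u\sim w(s)/r$ and $v-u=O(w(s)e^{-\eta s})$. By continuity, every large $u$ arises from some large $s$, and then $s\sim r\log u$.

Let $\mathbb P_s$ have density $e^{sX-\varphi(s)}$ with respect to $\mathbb P$. Markov's inequality and the convexity of $\varphi$ give

$$\mathbb P_s\{X\le u\}\le e^{\varphi(s-h)-\varphi(s)+hu}\le e^{-2},\qquad \mathbb P_s\{X>v\}\le e^{\varphi(s+h)-\varphi(s)-hv}\le e^{-2}.$$

Hence $\mathbb P_s\{u<X\le v\}\ge\frac12$, and so $\mathbb P\{X>u\}\ge\frac12e^{\varphi(s)-sv}$. On the other hand, $\mathbb P\{T\le n,X>u\}\le e^{\varphi_n(s)-su}$. Dividing and using (6), we get for large $s$

$$\mathbb P\{T\le n\mid X>u\}\le2\exp\big(s(v-u)-w(s)s^{-k}\big)\le\exp\big(-\tfrac12w(s)s^{-k}\big).$$

This gives (2) with $N=k+1$. □

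**Theorem 1.** *For every exact tame sampler of the Dickman distribution and every $n$, there is an $N$ for which (2) holds. In particular, no exact tame sampler runs in bounded time.*

*Conversely, for every $N\ge1$ there is an exact tame sampler such that, for all large $u$,*

$$\mathbb P\{T\le4\mid X>u\}\ge\exp\big(-u/(\log u)^N\big).$$

*Proof.* Since $\varphi'(s)=(e^s-1)/s$, the first part is Lemma 3 with $C=r=a=1$.

For the converse, let $\xi=\xi(u)>0$ solve $(e^\xi-1)/\xi=u$, and put $J(u)=u\xi-\varphi(\xi)$. Markov's inequality gives $\mathbb P\{X>u\}\le e^{-J(u)}$. De Bruijn's estimate [7] shows that the density of $X$ is $f(u)=e^{-J(u)+O(\log u)}$. The function

$$J_N(u)=u\xi-e^\xi\sum_{j=0}^N\frac{j!}{\xi^{j+1}}+\frac{u}{2(\log u)^N}$$

is tame. Since $\xi\sim\log u$, it satisfies $J_N-J\sim u/(2(\log u)^N)$. We also have $J_N\sim u\log u$, and so $J_N'\sim\log u$ by l'Hôpital's rule for tame functions. Choose $u_0$ such that $J_N$ is smooth and $0<J_N'e^{-J_N}\le f$ on $[u_0,\infty)$.

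The sampler draws $U$ and compares it with $e^{-J_N(u_0)}$. If $U$ is smaller, it outputs $J_N^{-1}(-\log U)$. This takes four operations and contributes the density $J_N'e^{-J_N}$ on $(u_0,\infty)$.

Otherwise it samples from the remaining part of $f$. That part is nonnegative and piecewise continuous, so it is a countable mixture of uniform laws on intervals. A component is selected by comparing a new uniform with the successive partial sums of the weights.

This sampler is exact, and $\mathbb P\{T\le4\mid X>u\}\ge e^{J(u)-J_N(u)}$ for $u>u_0$. □

### 3.5 Generalization

The Vervaat perpetuity $X\stackrel{\mathcal L}{=}U^\alpha(1+X)$ has $\varphi'(s)=(e^s-1)/(\alpha s)$. So Lemma 3 gives (2) for every $\alpha>0$, even when the sampler is designed for that one value of $\alpha$.

## 4 A general method

For a general $A$ there is no formula for $\varphi$, but we can obtain (5) from the stochastic equation. Tails of such perpetuities have been studied since Goldie and Grübel [18], and precise results for $A=U^\alpha$ are given in [20]. We need all orders in $1/s$, so we give a direct argument.

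**Theorem 2.** *Let $A$ and $B$ be independent, with values in $[0,1]$. Suppose that, for constants $c,c',r,\delta>0$ and $\kappa\ge0$,*

$$\mathbb P\{A>1-\varepsilon\}=c\,\varepsilon^r\big(1+O(\varepsilon^\delta)\big),\qquad\mathbb P\{B\ge1-\varepsilon\}=c'\varepsilon^\kappa$$

*for all small $\varepsilon>0$. Let $X$ solve $X\stackrel{\mathcal L}{=}AX+B$ or $X\stackrel{\mathcal L}{=}A(1+X)$. Then for every exact tame sampler of $X$ and every $n$, there is an $N$ for which (2) holds.*

*Proof.* If $X$ solves the second equation, then $1+X$ solves the first with $B=1$. This shift does not affect (5). So it is enough to verify (5) for the first equation.

We first check that $\varphi$ is finite. Given $s>0$, choose $\rho\in(0,1)$ with $e^s\,\mathbb P\{A>\rho\}<1$. Split the series $X=\sum_kA_1\cdots A_{k-1}B_k$ at the indices where $A_k\le\rho$. This gives $X\le\sum_{j\ge0}\rho^jG_j$, where the $G_j$ are i.i.d. geometric variables with $\mathbb E\{e^{sG_0}\}<\infty$. By Jensen's inequality, $\mathbb E\{e^{sX}\}\le\mathbb E\{e^{sG_0}\}^{1/(1-\rho)}$.

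In what follows, $\delta>0$ may decrease from line to line. The two hypotheses give

$$L(\lambda):=\mathbb E\{e^{-\lambda(1-A)}\}=c_1\lambda^{-r}\big(1+O(\lambda^{-\delta})\big),$$

$$m(s):=\mathbb E\{e^{sB}\}=c_2e^ss^{-\kappa}\big(1+O(e^{-\delta s})\big),$$

with $c_1=c\,\Gamma(r+1)$ and $c_2=c'\,\Gamma(\kappa+1)$. The stochastic equation reads

$$\frac1{m(s)}=\mathbb E\big\{e^{-(\varphi(s)-\varphi(sA))}\big\}. \tag{7}$$

By convexity, $\varphi(s)-\varphi(sA)\le s(1-A)\varphi'(s)$. Hence $1/m(s)\ge L(s\varphi'(s))$. Since $L$ is decreasing,

$$s\varphi'(s)\ge(c_1m(s))^{1/r}\big(1-O(e^{-\delta s})\big). \tag{8}$$

For the reverse inequality, put $h=e^{-s/(2r)}$ and $s'=s+h$. The function $\varphi$ is convex and increasing, so

$$\varphi(s')-\varphi(s'A)\ge\begin{cases}s(1-A)\varphi'(s)&\text{if }s'A\ge s,\\ h\varphi'(s)&\text{if }s'A<s.\end{cases}$$

Applying (7) at $s'$, we obtain

$$\frac1{m(s')}\le L(s\varphi'(s))+e^{-h\varphi'(s)}.$$

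By (8), $h\varphi'(s)\ge2s$ for large $s$. Also $m(s')\le e^hm(s)$ and $m(s)\le e^s$. Therefore

$$L(s\varphi'(s))\ge\frac{e^{-h}-e^{-s}}{m(s)},$$

which gives $s\varphi'(s)\le(c_1m(s))^{1/r}(1+O(e^{-\delta s}))$. Together with (8), this is (5) with $a=1+\kappa/r$. Lemma 3 finishes the proof. □

## 5 Other types of perpetuities

The last family in [16] is

$$X\stackrel{\mathcal L}{=}qX+B,\qquad0<q<1, \tag{9}$$

whose solution is $\sum_{k\ge0}q^kB_k$. Here the obstruction comes from small values of $X$. The logarithm of the Laplace transform contains a term periodic in $\log s$, of the kind found by de Bruijn in Mahler's partition problem [6]. This term is bounded, so we need the full precision of Lemma 1.

### 5.1 A necessary condition

Assume that $B\ge0$ is not almost surely zero and that, for some $c_0>0$, $\kappa\ge0$ and $0<\delta\le1$,

$$\mathbb E\{B^\delta\}<\infty,\qquad\mathbb P\{B\le x\}=c_0x^\kappa\big(1+O(x^\delta)\big)\quad(x\to0). \tag{10}$$

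Put $b(s)=-\log\mathbb E\{e^{-sB}\}$. Then $b(s)=O(s^\delta)$ at $0$, and $b(s)=\kappa\log s+c+O(s^{-\delta})$ at infinity, for a constant $c$.

The Mellin transform $b^*(z)=\int_0^\infty b(s)s^{z-1}ds$ converges for $-\delta<\Re z<0$. It extends meromorphically to $|\Re z|<\delta$ by the following formula, valid for every real $\tau$:

$$b^*(z)=\int_{-\infty}^\tau b(e^t)e^{zt}dt+\int_\tau^\infty\big(b(e^t)-\kappa t-c\big)e^{zt}dt-e^{z\tau}\Big(\frac{\kappa\tau+c}{z}-\frac{\kappa}{z^2}\Big). \tag{11}$$

**Theorem 3.** *Assume (10). If the solution of (9) has an exact tame sampler that runs in bounded time, then*

$$b^*\Big(\frac{2\pi i}{\log(1/q)}\Big)=0.$$

*For a given $B$, the values of $q$ with this property form a finite set or a sequence tending to $1$.*

*Proof.* Put $\lambda=\log(1/q)$ and $\omega=2\pi/\lambda$, and define

$$\Phi(t)=-\log\mathbb E\{\exp(-e^tX)\}=\sum_{k\ge0}b(e^{t-k\lambda}),\qquad Q(t)=\frac{\kappa t^2}{2\lambda}+\Big(\frac\kappa2+\frac c\lambda\Big)t.$$

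We have $Q(t)-Q(t-\lambda)=\kappa t+c$. So $R=\Phi-Q$ satisfies $R(t)-R(t-\lambda)=O(e^{-\delta t})$, and $R$ is bounded on $[0,\infty)$.

Suppose there is a bounded-time sampler. By (3) with $-s$ in place of $s$, and by Lemma 1, $R$ is a tame function plus $o(1)$. Being bounded, it converges. Since $e^{i\omega t}$ has mean zero over a period,

$$\int_{\tau-\lambda}^\tau R(t)e^{i\omega t}dt\longrightarrow0\qquad(\tau\to\infty). \tag{12}$$

We can also compute this integral. Summing over $k$ for $\Phi$, and integrating by parts for $Q$, we get

$$\int_{\tau-\lambda}^\tau\Phi(t)e^{i\omega t}dt=\int_{-\infty}^\tau b(e^t)e^{i\omega t}dt,$$

$$\int_{\tau-\lambda}^\tau Q(t)e^{i\omega t}dt=e^{i\omega\tau}\Big(\frac{\kappa\tau+c}{i\omega}-\frac\kappa{(i\omega)^2}\Big).$$

By (11), the integral in (12) equals $b^*(i\omega)+O(e^{-\delta\tau})$. Hence $b^*(i\omega)=0$.

Finally, $b^*$ is meromorphic on the strip and positive on $(-\delta,0)$. So it has finitely many zeros $i\omega$ with $\omega$ in any bounded interval. The corresponding values $q=e^{-2\pi/\omega}$ can accumulate only at $1$. □

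### 5.2 Three cases

**Theorem 4.** *Let $0<q<1$ and let $X$ solve (9).*

1. *If $B$ is exponential or uniform on $[0,1]$, then $X$ has no exact tame sampler that runs in bounded time.*
2. *If $B$ is uniform on $\{0,1\}$, then $X$ has such a sampler if and only if $q=2^{-1/m}$ for an integer $m\ge1$.*

*Proof.* All three laws satisfy (10).

For the exponential law, $b(s)=\log(1+s)$ and $b^*(z)=\pi/(z\sin\pi z)$, which has no zeros.

For the uniform law, $b$ is the function $b_U(s)=\log s-\log(1-e^{-s})$. For $\Re z>0$, expanding the logarithm gives

$$\int_0^\infty-\log(1-e^{-s})\,s^{z-1}ds=\Gamma(z)\zeta(1+z).$$

Splitting this integral at $s=1$ turns it into the right side of (11) with $\tau=0$, $\kappa=1$ and $c=0$. Thus $b_U^*(z)=\Gamma(z)\zeta(1+z)$. This does not vanish at $z=i\omega$, because $\zeta$ has no zero on the line $\Re z=1$. Theorem 3 now proves the first part.

For a fair bit, $b(s)=b_U(2s)-b_U(s)$, so

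$$b^*(z)=(2^{-z}-1)\,\Gamma(z)\,\zeta(1+z).$$

This vanishes at $z=2\pi i/\log(1/q)$ exactly when $\log2/\log(1/q)$ is an integer $m$. In that case $q^m=1/2$. Grouping the terms of $\sum q^kB_k$ by their index modulo $m$ gives Wintner's classical representation

$$X\stackrel{\mathcal L}{=}2\sum_{j=0}^{m-1}q^jU_j,$$

with independent uniforms $U_j$. This is a bounded-time sampler. □

Our results do not cover samplers that can take the floor of an unbounded number at unit cost. The proof of Theorem 1 also stops working if the exponential integral $\mathrm{Ei}$ is added as an operation, since $\varphi$ is then itself computable. We do not know whether the Dickman distribution can be sampled in bounded time with tame operations and $\mathrm{Ei}$.
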